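# ON SEPARABLE CONCAVE OPTIMIZATION WITH NEARLY AS FEW EVALUATIONS AS A CERTIFICATE

Claude

*Autonomous unpublished manuscript*

We study the number of function evaluations needed to solve the integer program

$$\text{maximise}\quad g(x)+\sum_{j=1}^n f_{\tau(j)}(x_j),\qquad \text{subject to}\quad x\in X\subseteq\{0,\dots,U\}^n,$$

where $X$ and $g$ are known but arbitrary, and the concave functions $f_i$ are given by an oracle. For integer-valued $f_i$ with $|f_i|\le M$, we give a deterministic algorithm which finds an optimal solution and its value. On every input it makes at most $O(\log(UM))$ times as many evaluations as any error-free algorithm for this task makes on that input. As a function of $UM$, this factor is best possible. The algorithm solves explicit piecewise linear problems over $X$, whose cost is not counted. If the $f_i$ are nondecreasing instead of concave, the factor is $O(\log U\log M)$.

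We also consider nested and polymatroid constraints, with $g=0$ and concave $f_i$ whose marginals are positive and distinct. Here a polynomial-time algorithm finds an optimal solution using $O(\log U)$ times the least number of marginals that certify one. It uses none when all the functions are equal.

## 1. Introduction

Write $[n]=\{1,\dots,n\}$, and let $X$ be a nonempty subset of $\{0,\dots,U\}^n$, where $U\ge2$. Each variable $j\in[n]$ has a *type* $\tau(j)\in[k]$, and every type occurs. Type $i$ has a concave function $f_i$ on $\{0,\dots,U\}$, with *marginals* $\Delta_i(t)=f_i(t)-f_i(t-1)$. Our problem is

$$\begin{aligned}&\text{maximise}&&F(x)=g(x)+\sum_{j=1}^n f_{\tau(j)}(x_j),\\&\text{subject to}&&x\in X.\end{aligned}\tag{1.1}$$

The set $X$, the types and the function $g:X\to\mathbb R$ are known. The $f_i$ can be learnt only by *evaluations*, each of which returns one value $f_i(t)$. We write $z^*$ for the optimal value and $B$ for the maximum of $\sum_jx_j$ over $X$.

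Dyer and Frieze [6] treated the case in which $g=0$, the $f_i$ are nondecreasing, and $X$ is given by upper bounds on the sums of variables over a nested collection of sets. They obtained time $O(n\log^2n\log B)$. They compared their bounds with the lower bound $\Omega(n\log(B/n))$ of Frederickson and Johnson [10] for one constraint, and suggested that progress might come from using the structure of the constraints. They also showed that for $k=1$ an optimal solution can be found without consulting the oracle. The amount of information that must be obtained therefore varies greatly between instances. We ask whether a single algorithm can, on every instance, obtain little more than is necessary.

Hochbaum [14] improved the time for nested constraints to $O(n\log n\log(B/n))$; see also [21]. For one constraint, Kaplan, Kozma, Zamir and Zwick [16] gave the bound $O(\sum_j\log(2+x_j^*))$, where $x^*$ is the optimum. For totally unimodular systems, the method of Hochbaum and Shanthikumar [15] makes $O(n^2\log U)$ evaluations. For continuous convex problems, Dong, Jiang, Lee, Padmanabhan and Ye [4] reach relative accuracy $\varepsilon$ with $O(n\log(n/\varepsilon))$ subgradient evaluations. These bounds rely on convexity of the feasible region and do not compare the algorithm with the needs of the instance. Allocation with expensive evaluations is studied computationally in [7].

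Comparisons with the best procedure for the given instance are known for a single univariate function, in maximisation [12], integration [1] and approximation [2]. They are also known for linear objectives with independently uncertain coefficients. In that model the best deterministic ratio is 2 for matroids, but for general set systems it is as large as the feasible sets [8, 9]. We know of no earlier logarithmic guarantee for (1.1) with arbitrary $X$.

Section 2 describes what any error-free algorithm must learn. Section 3 contains the main result. For every $X$, and integer-valued concave functions bounded by $M\ge2$ in absolute value, the algorithm REFINE finds an optimal solution and $z^*$ with $O(\log(UM))$ times the least possible number of evaluations. The comparison is with all error-free algorithms, including those designed for the given input. We give versions for real values, for approximate solutions, and for nondecreasing functions that are not concave.

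In Section 4 we return to nested constraints, and more generally polymatroids, with $g=0$ and nondecreasing $f_i$. We ask only for the solution and count marginals evaluated. When the marginals are positive and distinct, we obtain the ratio $O(\log U)$. We also show that $k$ types require $\Theta(\sqrt{kB})$ marginals in the worst case over all $n$, for $2\le k\le B$. Section 5 gives lower bounds for the ratios.

REFINE is an outer approximation method [5] in the separated form of [13], with the tangent and chord envelopes of sandwich algorithms [20]. Its counters resemble the water-filling of [17]. Our contribution is the refinement rule and its analysis. Section 4 adapts the witness argument of Erlebach, Hoffmann, Krizanc, Mihalák and Raman [9] to weights which are ordered and shared, and measures cost against a certificate as in [3].

We do not claim improved running times. REFINE solves about as many explicit piecewise linear problems over $X$ as it makes evaluations. These are linear programs for totally unimodular systems, but may be NP-hard in general.

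## 2. Optimality conditions

Fix $\varepsilon\ge0$. An *$\varepsilon$-solver* is an algorithm which, for all concave $f_1,\dots,f_k$, returns $x\in X$ and a number $v$ with

$$v-\varepsilon\le F(x)\le z^*\le v.\tag{2.1}$$

It may depend in any way on $X$, $\tau$ and $g$. It may use random choices, but it must never err. A 0-solver returns an optimal solution and $z^*$.

Extend $f_i$ beyond $U$ by putting $\Delta_i(t)=\Delta_i(U)$ for $t>U$. The *tangent* to $f_i$ at $t$ is

$$\ell_{i,t}(s)=f_i(t)+(s-t)\Delta_i(t+1).$$

By concavity $\ell_{i,t}\ge f_i$, with equality at $t$. Given nonempty sets $R_i\subseteq\{0,\dots,U\}$, put

$$h_i=\min_{t\in R_i}\ell_{i,t},\qquad H(x)=g(x)+\sum_jh_{\tau(j)}(x_j).\tag{2.2}$$

Each $h_i$ is concave and agrees with $f_i$ on $R_i$. We call $(R_i)$ an *$\varepsilon$-certificate* if

$$H(x)\le z^*+\varepsilon\qquad(x\in X).\tag{2.3}$$

Let $C_\varepsilon$ be the least value of $\sum_i|R_i|$ over all $\varepsilon$-certificates. It is the number of tangents in the smallest outer approximation with gap at most $\varepsilon$.

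**Lemma 2.1.** (a) *Every $\varepsilon$-solver makes at least $C_\varepsilon$ evaluations.*

(b) *Suppose that $k=n$ and no variable is constant on $X$. Then every algorithm which always returns some $x\in X$ with $F(x)\ge z^*-\varepsilon$ makes at least $C_\varepsilon/2$ evaluations, even if it returns no value.*

**Proof.** Fix the random choices, and let $R_i$ be the set of points at which $f_i$ is evaluated.

(a) No $R_i$ is empty, since otherwise adding a large constant to $f_i$ would falsify (2.1). The solver behaves identically on the input $(h_i)$ of (2.2). Hence $\max_XH\le v\le z^*+\varepsilon$.

(b) Let $x$ be the output. No $R_i$ is empty, since otherwise a steep linear function in place of $f_i$ would make $x$ far from optimal. So there are at least $n$ evaluations. Add $x_j$ to $R_{\tau(j)}$ for each $j$, which at most doubles the total size. The algorithm also returns $x$ on the resulting $(h_i)$. Hence $\max_XH\le H(x)+\varepsilon=F(x)+\varepsilon$. □

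If the $f_i$ are integer-valued, so are the $h_i$. A promise of integrality therefore does not help the solver. A promise that $|f_i|\le M$ helps a 0-solver by a factor of at most 3, since adding the tangents on either side of a maximiser of $f_i$ keeps $h_i$ within the same bounds.

For linear constraints, $C_0$ is often small. Let $X=\{x\in\mathbb Z^n:Ax=b,\ l\le x\le u\}$ with $A$ integral, and let $g=0$. We use the criterion of Murota, Saito and Weismantel [18]: a point $x\in X$ maximises a separable concave function if and only if no feasible $x+y$, with $y$ in the Graver basis of $A$, is better. Let $\beta\ge1$ bound the absolute values of the entries of this basis. For totally unimodular $A$ we may take $\beta=1$.

**Lemma 2.2.** *For such an $X$, let $x^*$ be optimal, and let $d$ be the number of distinct pairs $(\tau(j),x_j^*)$. Then $C_0\le(2\beta+1)d$, and $d\le\min\{n,\ k+\sqrt{2kB}\}$.*

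**Proof.** Let $R_i$ consist of the points within distance $\beta$ of some $x_j^*$ of type $i$. Then $H=F$ at $x^*$ and at all feasible points $x^*+y$ with $y$ in the Graver basis. So $x^*$ maximises $H$.

If type $i$ takes $d_i$ distinct values, their sum is at least $(d_i-1)^2/2$. The bound on $d$ follows from the Cauchy–Schwarz inequality. □

## 3. Algorithm for the general problem

Using the linear extension of the $f_i$, we increase $U$ to a power of two. This needs only the last two values of each original function. A *cell* is an interval $I=[a,b]\subseteq[0,U]$ whose length $|I|=b-a$ is a power of two dividing $a$. Each type has its own copy of every cell.

For each type we keep a set $Q_i$ of points whose tangents are known. Each point costs at most two evaluations. The intervals between consecutive points of $Q_i$ are the *current* cells of type $i$. Let $\overline f_i=\min_{t\in Q_i}\ell_{i,t}$, and let $\underline f_i$ be the linear interpolant of $f_i$ on $Q_i$. Then $\underline f_i\le f_i\le\overline f_i$, with equality on $Q_i$. Write $\overline F$ for the objective formed from the $\overline f_i$.

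Every cell has a counter $c_I$, which is zero when the cell first becomes current.

> **REFINE**
>
> 1. $Q_i:=\{0,U\}$ $(i\in[k])$.
> 2. $x:=$ any maximiser of $\overline F$ over $X$.
> 3. $\gamma_j:=\overline f_{\tau(j)}(x_j)-\underline f_{\tau(j)}(x_j)$ $(j\in[n])$; $\ G:=\sum_j\gamma_j$.
> 4. **if** $G\le\varepsilon$ **then return** $x$ and $v=\overline F(x)$.
> 5. **for** each current cell $I$ **do** $w_I:=$ the sum of $\gamma_j$ over the variables $j$ of its type with $x_j$ interior to $I$.
> 6. $\theta:=\min\{(1-c_I)/w_I:w_I>0\}$.
> 7. **for** each current cell $I$ **do** $c_I:=c_I+\theta w_I$.
> 8. **for** each current cell $I$ with $c_I=1$ **do** add its midpoint to the set $Q_i$ of its type.
> 9. **go to** 2.

Since $\gamma_j=0$ when $x_j\in Q_{\tau(j)}$, we have $\sum_Iw_I=G$. A cell with $w_I>0$ has length at least 2. Thus each iteration that does not return bisects a cell, and the algorithm terminates. In every iteration,

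$$F(x)\ge\overline F(x)-G\ge z^*-G,\tag{3.1}$$

so the output satisfies (2.1).

The idea of the analysis is as follows. Fix a smallest certificate. By (3.1), the point $x$ is nearly optimal, so the certificate cannot overestimate $F(x)$ by much. In all but a few cells, however, the certificate's overestimate is several times our own uncertainty. Most of the uncertainty at $x$ must then lie in those few cells. The counters direct the evaluations to them, although we never identify them.

We first count these cells. Let $\phi$ be a positive convex function on $\{0,\dots,U\}$. For $I=[a,b]$, put

$$\kappa(I)=\bigl(\phi(b)-\phi(b-1)\bigr)-\bigl(\phi(a+1)-\phi(a)\bigr).$$

Call $I$ *rough for* $\phi$ if $8|I|\kappa(I)\ge\min_I\phi$. Cells of length 1 are never rough.

**Lemma 3.1.** *At most $3\log_2U+40\ln(\max\phi/\min\phi)$ cells are rough for $\phi$.*

**Proof.** Let $p$ minimise $\phi$. For each length, set aside the first cell, the last cell, and any cell with $p$ in its interior. This accounts for at most $3\log_2U$ rough cells.

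Let $I=[a,b]$ be a remaining rough cell with $a\ge p$. Then $b+|I|\le U$. Let $I$ place a charge of $1/|I|$ on each of the integers $u=b,\dots,b+|I|-1$. For such a $u$, write $s_u=\phi(u+1)-\phi(u)$. Since $\phi$ is convex and nondecreasing from $a$ onwards, we have $s_u\ge\kappa(I)$ and $\phi(a)=\min_I\phi$. Therefore

$$\phi(u+1)\le\phi(a)+2|I|s_u\le8|I|\kappa(I)+2|I|s_u\le10|I|s_u,$$

and hence

$$\frac1{|I|}\le\frac{10s_u}{\phi(u+1)}\le10\ln\frac{\phi(u+1)}{\phi(u)}.\tag{3.2}$$

A given $u$ is charged by at most one cell of each length. The lengths are powers of two, so its total charge is at most twice its largest charge. By (3.2), this total is at most $20\ln(\phi(u+1)/\phi(u))$.

Each cell distributes one unit. Summing over $p\le u<U$ bounds the number of these cells by $20\ln(\phi(U)/\phi(p))$. The cells with $b\le p$ are counted by reflection. □

Let $\delta_i$ be the smallest positive value of $\Delta_i(t)-\Delta_i(t+1)$, or 1 if $f_i$ is linear. Define

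$$\eta_i=\max\{\delta_i,\ \varepsilon/n\},\qquad\Gamma=\max_i\frac{\Delta_i(1)-\Delta_i(U)}{\eta_i}.\tag{3.3}$$

These quantities are used only in the analysis. For integer-valued functions with $|f_i|\le M$ on the original domain, we have $\Gamma\le4M$.

Fix an $\varepsilon$-certificate $(R_i)$ of size $C_\varepsilon$. Call a cell of type $i$ *rough* if it is rough for one of the functions

$$\phi=\ell_{i,t}-f_i+\eta_i\qquad(t\in R_i).$$

Each such $\phi$ is convex and at least $\eta_i$. Its slopes have absolute value at most $\Delta_i(1)-\Delta_i(U)$, so $\max\phi/\min\phi\le1+U\Gamma$. By Lemma 3.1, the number $N$ of rough cells of all types satisfies

$$N\le C_\varepsilon\bigl(3\log_2U+40\ln(1+U\Gamma)\bigr).\tag{3.4}$$

Note that $\kappa([a,b])=\Delta_i(a+1)-\Delta_i(b)$ for all these functions, whichever tangent is used.

**Lemma 3.2.** *Whenever line 5 is executed, the rough cells carry at least half of $\sum_Iw_I$.*

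**Proof.** By (2.3) and (3.1),

$$\sum_j\bigl(h_{\tau(j)}(x_j)-f_{\tau(j)}(x_j)\bigr)=H(x)-F(x)\le G+\varepsilon,\tag{3.5}$$

and every term on the left is nonnegative.

Let $j$ have type $i$ and $\gamma_j>0$. Suppose that the current cell $I=[a,b]$ containing $x_j$ is not rough. We have

$$\overline f_i(x_j)\le f_i(a)+(x_j-a)\Delta_i(a+1),\qquad\underline f_i(x_j)\ge f_i(a)+(x_j-a)\Delta_i(b),$$

so $\gamma_j\le|I|\kappa(I)$. In particular $\kappa(I)>0$. It follows that $\kappa(I)\ge\delta_i$, and so $\eta_i\le|I|\kappa(I)+\varepsilon/n$.

Choose $t\in R_i$ with $\ell_{i,t}(x_j)=h_i(x_j)$. Since $I$ is not rough for the corresponding $\phi$,

$$8|I|\kappa(I)<h_i(x_j)-f_i(x_j)+\eta_i.$$

Together these inequalities give

$$7\gamma_j<h_i(x_j)-f_i(x_j)+\varepsilon/n.$$

Sum over all such $j$ and use (3.5). The cells that are not rough have total weight at most $(G+2\varepsilon)/7$. This is less than $G/2$, since $G>\varepsilon$. □

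**Theorem 3.3.** *For every $X$, $g$, $\tau$ and $\varepsilon\ge0$, REFINE is an $\varepsilon$-solver. On any concave $f_1,\dots,f_k$ it makes at most*

$$4C_\varepsilon\bigl(1+3\log_2U+40\ln(1+U\Gamma)\bigr)$$

*evaluations, where $U$ has been rounded up to a power of two and $\Gamma$ is given by (3.3). In particular, if the $f_i$ are integer-valued with $|f_i|\le M$, it makes $O(\log(UM))$ times as many evaluations as any $\varepsilon$-solver makes on the same input.*

**Proof.** Consider the final counters of all cells, including those which have been bisected. No counter exceeds 1, so the rough cells hold at most $N$ in total. By Lemma 3.2 they received at least half of every increase in line 7. All the counters therefore sum to at most $2N$.

A bisected cell has counter 1, so there are at most $2N$ bisections. Each costs at most two evaluations, and the initialisation costs at most $4k\le4C_\varepsilon$. Now apply (3.4) and Lemma 2.1(a). □

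Under the hypotheses of Lemma 2.1(b), the same order of ratio holds against algorithms which return only a solution. Lemma 2.2 gives the following absolute bound, in which $n$ does not appear.

**Corollary 3.4.** *In the setting of Lemma 2.2, with integer-valued concave $f_i$ and $|f_i|\le M$, an optimal solution can be found with $O(\beta d\log(UM))$ evaluations.*

The method also applies when concavity is replaced by monotonicity. For nondecreasing $f_i$, let $\overline f_i(t)$ be the value at the least point of $Q_i$ that is at least $t$. Let $\underline f_i(t)$ be the value at the greatest point of $Q_i$ that is at most $t$. We run REFINE with these envelopes and $\varepsilon=0$.

**Theorem 3.5.** *Let the $f_i$ be nondecreasing with values in $\{0,\dots,M\}$, where $M\ge2$, and not necessarily concave. Suppose an algorithm which always finds $z^*$ for such functions makes $q$ evaluations on a given input. Then the modified REFINE solves that input with $O(q\log U\log M)$ evaluations.*

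**Proof.** We round $U$ up to a power of two by constant extension. The other algorithm evaluates every type, so $k\le q$. Let $h_i(t)$ be the value of $f_i$ at the first point from $t$ onwards which that algorithm evaluates, or $M$ if there is none. As in Lemma 2.1, $h_i\ge f_i$ and $\max_XH\le z^*$. So (3.5) holds with $\varepsilon=0$. The $h_i$ have at most $q$ jumps and $2q$ constant pieces in all.

For a cell $I=[a,b]$ of type $i$, put $s=f_i(b)-f_i(a)$. Call $I$ rough in either of two cases:

- $h_i$ is not constant on $I$;
- $h_i$ equals a constant $c$ on $I$, $s>0$, and $2s\ge c-f_i(b)$.

If $x_j$ lies in a current cell which is not rough, then $2\gamma_j\le2s\le h_i(x_j)-f_i(x_j)$. So the conclusion of Lemma 3.2 holds.

Now fix a length. At most $q$ cells of this length are rough in the first way. On a piece where $h_i=c$, the function $\phi=c+1-f_i$ is nonincreasing, with values in $[1,M+1]$. A cell which is rough in the second way has $\phi(b)\le2s+1\le3s$, and hence $\phi(a)\ge\frac43\phi(b)$. Each piece contains at most $\log_{4/3}(M+1)$ such cells of the given length.

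There are thus $O(q\log U\log M)$ rough cells. The counter argument of Theorem 3.3 completes the proof. □

## 4. Algorithm for nested and polymatroid constraints

When variables share functions, finding a solution can be much cheaper than finding its value. The equal functions algorithm of [6] is the extreme example. We now show how to make such savings for any assignment of types.

Throughout this section $g=0$, the $f_i$ are nondecreasing and concave, and

$$X=\Bigl\{x\in\mathbb Z_{\ge0}^n:\sum_{j\in S}x_j\le\rho(S)\ \ (S\subseteq[n])\Bigr\},$$

where $\rho$ is integer-valued, nondecreasing and submodular, with $\rho(\emptyset)=0$. Nested constraints define sets of this form.

An *item* is a pair $(i,t)\in[k]\times[U]$, and evaluating it returns $\Delta_i(t)$. A set $C$ of items *certifies a solution* if some $x\in X$ is optimal for all nondecreasing concave functions having the given marginals on $C$. The items evaluated by any error-free algorithm form such a set.

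Let $E=[n]\times[U]$. Call a subset of $E$ independent if the vector counting its elements with each first coordinate lies in $X$. The augmentation property of polymatroids makes this a matroid, whose rank function we denote by $r$. The element $(j,t)$ has type $\tau(j)$, *carries* the item $(\tau(j),t)$, and has weight $\Delta_{\tau(j)}(t)$.

Order $E$ by decreasing weight, breaking ties lexicographically by $(\tau(j),t,j)$. Write $e<e'$ if $e$ comes first. The greedy basis for this order has the form $\{(j,t):t\le x_j^*\}$, and $x^*$ solves (1.1).

Within each type the order is known in advance. If the items in $Q$ have been evaluated, we know the following partial order. Put $e\prec_Qe'$ if either

- $e$ and $e'$ have the same type and $e<e'$; or
- $e\le a<a'\le e'$ for some $a,a'$ which carry items of $Q$ and have the types of $e,e'$ respectively.

We say that $Q$ *settles* $D\subseteq E$ if there is an independent set $W\subseteq D$ such that each $e\in D\setminus W$ is spanned by its $\prec_Q$-predecessors in $W$. In that case $W$ is the greedy basis of $D$ for every linear order extending $\prec_Q$. Any superset of $Q$ also settles $D$.

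**Lemma 4.1.** *Suppose that the $kU$ marginals are positive and distinct. If $C$ certifies a solution, then $C$ settles $E$.*

**Proof.** Let $x$ be the certified solution, and let $e$ be an element outside the greedy basis. Let $K$ be the set of elements carrying the same item as $e$. Let $A$ be the set of $\prec_C$-predecessors of $e$ outside $K$, and let $A'\supseteq A$ be the set of all elements heavier than $e$.

Between elements carrying different items, $\prec_C$ depends only on the items. Extend it to a linear order of the items which begins with those of $A$, followed by that of $K$. This order respects each type and lists $C$ in its true order. It is therefore realised by distinct positive marginals, decreasing within each type, which agree with the true ones on $C$.

The set $\{(j,t):t\le x_j\}$ is a basis of maximum weight under both systems of marginals. Counting its elements in $K$ gives

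$$r(A\cup K)-r(A)=r(A'\cup K)-r(A').$$

Add the elements of $K$ one at a time, in order, to $A$ and to $A'$. By submodularity, each increase in rank in the first process is at least that in the second. The totals are equal, so the increases are equal at every step.

Hence $e$ is spanned by its $\prec_C$-predecessors. Induction along $<$ shows that those in the greedy basis suffice. □

Choose any binary search tree $T_i$ on $[U]$ for each type. For a set $C$ of items, let $C^{\uparrow}$ consist of $C$ and all its ancestors in these trees. The algorithm maintains $Q=Q^{\uparrow}$. A *run* is a maximal interval of unevaluated items of one type. Each run is a subtree of some $T_i$, and so has a root.

We use two linear orders on $E$. Both list the elements carrying evaluated items in their true order, and keep the elements of each run together in their known order.

- The *optimistic order* places each run directly after the elements of the preceding evaluated item of its type, or at the beginning if there is none.
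- The *pessimistic order* places each run directly before the elements of the next evaluated item of its type, or at the end if there is none.

> **WITNESS**
>
> 1. $Q:=\emptyset$.
> 2. **if** $Q$ settles $E$ **then return** the count vector of the corresponding basis.
> 3. Find an initial segment $D$ of the optimistic order, with last element $e_0$, such that $Q$ settles $D-e_0$ but not $D$. Let $W$ be the corresponding basis of $D-e_0$.
> 4. $Z:=$ the unique circuit in $W+e_0$; $\ e:=$ its last element in the pessimistic order.
> 5. Choose $e'\in Z-e$ for which $e'\prec_Qe$ fails.
> 6. Evaluate the root of each run containing the item of $e$ or of $e'$, and add these roots to $Q$.
> 7. **go to** 2.

Line 3 is possible because the empty set is settled. The set $W+e_0$ is dependent, since otherwise it would show that $D$ is settled. Finally, $e'$ exists. If it did not, $e$ would be spanned by its predecessors $Z-e$, and by transitivity $W+e_0-e$ would show that $D$ is settled.

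**Lemma 4.2.** *If $C$ settles $E$, then one of the runs in line 6 contains an item of $C$.*

**Proof.** Let $Q'=Q\cup C$. Call an element *stable* if its item lies in $Q$ or in a run disjoint from $C$. We first note three properties of a stable element $u$:

(i) its $\prec_{Q'}$-predecessors come before it in the optimistic order;

(ii) its $\prec_{Q'}$-successors come after it in the pessimistic order;

(iii) if $u'$ is also stable and $u'\prec_{Q'}u$, then $u'\prec_Qu$.

These are immediate within a type. For different types, consider the last element $a\le u$ of the type of $u$ which carries an item of $Q'$. By stability, this item belongs to $Q$. The same holds for the first such element from $u$ onwards. Applying this to both elements proves (iii).

If $u'\prec_{Q'}u$ and $u'$ has another type, then $a$ exists and $u'<a$. Either $u'$ carries an item of $Q$, or its run is placed at the beginning or directly after an item earlier than $u'$. In each case $u'$ precedes $a$, and hence $u$, in the optimistic order. This proves (i), and (ii) is symmetric.

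Suppose now that $e$ and $e'$ are both stable. The set $Q'$ settles $E$, with basis $W^*$ say. By (ii), no element of $Z$ is a $\prec_{Q'}$-successor of $e$. Some linear extension of $\prec_{Q'}$ therefore puts all of $Z-e$ before $e$. Its greedy basis is $W^*$, so $e\notin W^*$.

Thus $e$ is spanned by its $\prec_{Q'}$-predecessors. By (i) these lie in $D-e_0$. Each of them belongs to $W$ or is spanned by its own $\prec_Q$-predecessors in $W$. Consequently $e$ is spanned by its $\prec_{Q'}$-predecessors in $W$.

Since $Z$ is the only circuit in $W+e_0$, every element of $Z-e$ is such a predecessor. In particular $e'\prec_{Q'}e$. By (iii), this contradicts line 5. □

**Theorem 4.3.** *For polymatroid constraints, $g=0$ and nondecreasing concave $f_i$, WITNESS finds an optimal solution. It evaluates at most $2|C^{\uparrow}|$ marginals, for every $C$ which settles $E$. If the marginals are positive and distinct and the trees are balanced, it evaluates at most $2|C|(1+\log_2U)$ marginals, for every $C$ which certifies a solution.*

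**Proof.** Each iteration evaluates at most two items. By Lemma 4.2, one of them is a new member of $C^{\uparrow}$. The set of all items settles $E$, so the algorithm terminates with the greedy basis. The last assertion follows from Lemma 4.1. □

If $k=1$, the empty set settles $E$ and nothing is evaluated.

The set $E$ need not be listed. An initial segment of the optimistic order has the form $\{(j,t):t\le u_j\}$. The only candidate for its settling basis is its greedy basis in that order. The count vector $x$ of this basis solves an explicit separable concave problem over a polymatroid, which takes polynomial time given an oracle for $\rho$ [11, 14].

The circuit formed with this basis by an element $(j,t)$ contains the basis elements of exactly those variables $j'$ for which $x+\mathbf e_j-\mathbf e_{j'}\in X$. Here $\mathbf e_j$ is a unit vector. To test whether the segment is settled, it therefore suffices to compare $(j',x_{j'})$ with $(j,x_j+1)$ for at most $n^2$ pairs. Line 3 is a binary search, and lines 4 and 5 need examine only the last elements of each variable in $Z$. For balanced trees, and for those in the next proof, the total time is polynomial in $n$ and $\log U$.

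**Corollary 4.4.** *For polymatroid constraints, $g=0$ and nondecreasing concave $f_i$, an optimal solution $x^*$ can be found by evaluating*

$$O\Bigl(\min\Bigl\{\sum_j\log(2+x_j^*),\ \ k+\sqrt{kB}\Bigr\}\Bigr)$$

*marginals. For $2\le k\le B$, there are nested instances with total resource at most $B$ which require $\Omega(\sqrt{kB})$.*

**Proof.** By the description of the circuits above, the items $(\tau(j),x_j^*)$ and $(\tau(j),x_j^*+1)$, where they exist, form a set $C$ which settles $E$.

Take $U$ to be a power of two. Give each tree the right spine $1,2,4,\dots,U$, with a balanced subtree between consecutive powers. The key $t$ has depth $O(\log 2t)$, which proves the first bound.

For the second, let $B_i$ be the sum of the $x_j^*$ of type $i$, and let $p\ge0$ be least with $4^p\ge B_i$. There are only $2^p$ keys up to $2^p$. For $m>p$, at most $d_m=2^{2p-m+2}$ keys of $C$ of type $i$ lie in $(2^{m-1},2^m]$. In particular there are none if $m>2p+2$. Otherwise these keys contribute at most

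$$\sum_{s=0}^m\min\{2^s,d_m\}\le2d_m(m-p)$$

nodes off the spine. So type $i$ contributes $O(2^p)=O(1+\sqrt{B_i})$ to $|C^{\uparrow}|$. Now sum over $i$, using $\sum_iB_i\le B$.

For the lower bound,air off the types, and put $m=\lfloor\sqrt{B/\lfloor k/2\rfloor}\rfloor$. For each pair and each $t\in[m]$, introduce one variable of each of its two types, with sum at most $2t-1$. A leftover type receives one variable fixed at zero. The total resource is $\lfloor k/2\rfloor m^2\le B$.

Choose distinct marginals $\Delta_i(t)\in(U-t,U-t+1)$. The last unit of constraint $t$ goes to the type with the larger $\Delta_i(t)$. One of these two marginals must be evaluated, since otherwise they could be interchanged. □

The first bound extends to all polymatroids the evaluation count, though not the running time, obtained in [16] for one constraint.

## 5. Lower bounds

We now show that the factor in Theorem 3.3 is optimal as a function of $UM$, and that it must depend on the size of the values. We also show that the ratio in Theorem 4.3 does not extend to totally unimodular systems. The lower bounds apply to the expected number of evaluations of error-free randomised algorithms. In each case we use a random instance and fix the algorithm's random choices.

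**Theorem 5.1.** *There are arbitrarily large families of instances, with integer-valued concave $f_i$ and $|f_i|\le M$, of each of the following kinds.*

(a) *There are two variables, one constraint $x_1+x_2\le U$, and $M\le U^2$. Each instance is solved by some 0-solver with six evaluations. Every 0-solver needs $\Omega(\log(UM))$ on some instance.*

(b) *$U=n=k$ and $\log M=\Theta(n\log n)$. Each instance is solved by some 0-solver with at most $3n$ evaluations. Every 0-solver needs $\Omega(n^2)$ on some instance, a ratio of $\Omega(\log M/\log\log M)$.*

(c) *$k=1$, $g=0$, $M=O(U^2)$, and $X$ is defined by a totally unimodular system. In each instance five marginals certify a solution. Every error-free algorithm needs $\Omega(U)$ evaluations to find a solution on some instance.*

**Proof.** (a) We use nested intervals, as in the classical lower bounds of [19]. Put $r_l=8^{L+1-l}$ for $0\le l\le L$, and $U=2r_0$. Let $m_0=r_0$ and $m_{l+1}=m_l\pm r_l/4$, with independent random signs. Define

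$$\psi_l(t)=r_l\bigl(|t-m_l|-r_l/2\bigr),\qquad\psi=\max\{0,\psi_0,\dots,\psi_L\},$$

and take $f_1(t)=r_0t-\psi(t)$, $f_2(t)=r_0t$ and $g=0$.

For $l'>l$ we have $|m_{l'}-m_l|\le2r_l/7$. It follows that $\psi(t)=0$ exactly when $|t-m_L|\le4$. These are the optimal values of $x_1$. Evaluating $f_1$ at $m_L$, $f_2$ at $U-m_L$, and each at the two neighbouring points, proves optimality.

Let $J_l=\{t:|t-m_l|<r_l\}$. The two possibilities for $J_{l+1}$ are disjoint subsets of $J_l$. If $t\notin J_l$ and $l'>l$, then

$$\psi_{l'}(t)\le\frac{r_l}8\Bigl(|t-m_l|+\frac{2r_l}7\Bigr)\le\frac{r_l}2|t-m_l|\le\psi_l(t).$$

So $f_1(t)$ is then determined by the first $l$ signs.

To answer an evaluation at $t$, expose further signs only while $t$ lies in the last interval exposed. Each exposure is followed by another with probability at most $\frac12$. An evaluation therefore exposes at most two signs in expectation. All $L$ signs must be exposed before an optimal $x_1$ is known, so the expected number of evaluations is at least $L/2$.

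(b) Let $R=2n$ and $X=\{(t,\dots,t):0\le t\le n\}$. Put $g=0$ at the origin and $g(t,\dots,t)=R^{2t}$ for $t\ge1$. For each $t\in[n]$, independently *mark* a random index $j$. Let $f_j(0)=0$. For $t\ge1$, let $f_j(t)=-R^{2t}$ if $j$ is marked at $t$, and $f_j(t)=-R^{2t-1}$ otherwise.

The absolute values at least double at each step, so these functions are concave. We have $z^*=0$. This is proved by the values at 0, at 1 and at the marks.

If the mark at $t$ is removed, the functions remain concave and $F(t,\dots,t)=R^{2t}/2>0$. A 0-solver must therefore find every mark. An evaluation of $f_j(t)$ reveals only whether $j$ is marked at $t$, so the expected number of evaluations is at least $n(n+1)/2$.

(c) Let $n=U=2m+2$, where $m\ge2$. Define $f$ by $f(0)=0$ and

$$\begin{gathered}\Delta(2i-1)-\Delta(2i)=2,\qquad\Delta(2i)=\Delta(2i+1)\qquad(i\in[m]),\\ \Delta(2m+1)=2m,\qquad\Delta(2m+2)=1.\end{gathered}$$

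Put $s_t=(-1)^{t+1}$ for $t\le2m$, $s_{2m+1}=-1$ and $s_{2m+2}=1$. Let $X=\{x,x'\}$, where $\{x_t,x'_t\}=\{t-1,t\}$ and $x'-x=s$. This is the set of integer flows on a suitably oriented cycle with suitable supplies and bounds. For any function,

$$F(x')-F(x)=\sum_{i=1}^m\bigl(\Delta(2i-1)-\Delta(2i)\bigr)-\bigl(\Delta(2m+1)-\Delta(2m+2)\bigr).\tag{5.1}$$

For $f$ this equals 1.

Now choose $i\in[m-1]$ at random and increase $f(2i)$ by 1. The function remains concave, and (5.1) becomes $-1$. The marginals at $1$, $2i$, $2i+1$, $2m+1$ and $2m+2$ certify that $x$ is optimal. Indeed, concavity bounds the sum in (5.1) by

$$\bigl(\Delta(1)-\Delta(2m+1)\bigr)-\bigl(\Delta(2i)-\Delta(2i+1)\bigr)=2m-2,$$

while the term subtracted is $2m-1$. An error-free algorithm must distinguish the modified function from $f$. This takes $\Omega(m)$ evaluations in expectation, whether of values or of marginals. □

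When $M$ is bounded by a polynomial in $U$, Theorem 3.3 gives the ratio $O(\log U)$, and part (a) shows that this is optimal already for $M\le U^2$. For the much larger values in part (b), our upper and lower bounds differ by a factor of $\log\log M$. We have not closed this gap, nor determined whether both logarithms are needed in Theorem 3.5.
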